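\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\bv}{\mathbf v}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\avg}{\operatorname{avg}}

\title{Client-Wise Convergence of Hypernetwork Federated Learning\\ from Scale Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Hypernetwork Federated Learning (HyperFL), clients average a hypernetwork and keep an embedding and a classifier private. Its convergence theorem claims that the clients' own squared gradient norms decay as $O(1/\sqrt T)$ over $T$ steps. For general smooth losses this is false, and the best existing rates control only the client average of the shared gradient. We show that the architecture can restore the stronger conclusion. For a scale-symmetric hypernetwork, the client drift summed over all rounds is controlled by the norm of the embeddings. As long as the iterates stay bounded, unmodified HyperFL with any number $E\ge2$ of local steps and noise level $\sigma$ has the client-wise rate $O(1/T+\sigma/\sqrt T+\sigma^2/E)$. The rate contains no gradient bound and no heterogeneity constant, and a matching lower bound holds for every admissible step size. For hypernetworks with a sufficiently wide linear branch and coercive non-convex losses, we prove boundedness as well, which gives the rate $O(1/\sqrt T)$ with high probability in $O(\sqrt T)$ rounds.
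\end{abstract}

\section{Introduction}

Federated Learning (FL) trains models on data that stay with their owners \citep{mcmahan}. To hinder gradient inversion attacks, \citet{guo} proposed HyperFL. Each client generates its feature extractor by feeding a private embedding to a hypernetwork, and the server averages the hypernetwork alone. Their Theorem~1 bounds the mean squared norm of the individual clients' gradients by $O(1/\sqrt T)$. We call this criterion \emph{client-wise stationarity}. It says that no client has a first-order incentive to change any parameter, shared or private.

Despite its appeal, that guarantee does not hold at the stated level of generality (Section~\ref{sec:original}). Clients can pull the shared parameters in opposite directions, and averaging then undoes their progress in every round. The theory of partial personalization \citep{pillutla,chen} therefore uses a weaker criterion, in which opposing gradients are allowed to cancel. These analyses treat the losses as arbitrary smooth functions, which leaves the following question:

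\begin{center}
\emph{Can the structure of a hypernetwork give client-wise stationarity\\ under plain averaging and arbitrary heterogeneity, and at what rate?}
\end{center}

To answer it, we use a scale symmetry. In many hypernetworks, enlarging the weights $\varphi$ can be undone by shrinking the embedding $\bv$. Local training then nearly conserves $\|\varphi\|^2-\kappa\|\bv\|^2$ for some $\kappa$, while averaging lowers the client mean of this quantity by exactly the variance of the uploads. Persistent disagreement must therefore make the embeddings grow. If they stay bounded, all rounds share one fixed budget for drift.

Our contributions are the following.
\begin{itemize}
\item For scale-symmetric hypernetworks, we prove the client-wise rate $O(1/T+\sigma/\sqrt T+\sigma^2/E)$ on the event that the iterates stay in a prescribed region (Theorem~\ref{thm:main}). The step size need not shrink with $E$. Over $R$ rounds, the aggregated models have the rate $O(1/R+\sigma^2/E)$.
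\item We prove a matching lower bound (Theorem~\ref{thm:lower}). In particular, two local steps suffice without noise, and order $\sqrt T$ local steps are necessary and sufficient for the rate $1/\sqrt T$ with noise.
\item For any smooth hypernetwork with a sufficiently wide linear branch, we remove the boundedness condition (Theorem~\ref{thm:linear}). The required width is sharp for stationarity of the generated networks.
\end{itemize}

\section{Related Work}

\paragraph{Partial Personalization.}
\citet{hanzely} and \citet{pillutla} analyze plain averaging of a shared block under bounded gradient dissimilarity. The bounds of the latter contain a drift term of order $R^{-2/3}$ even without noise. The sharpest rate we know is that of \citet[Theorem~3.11]{chen}. With full participation it is $O(1/R+\sigma/\sqrt T)$ and needs no dissimilarity bound, but the server must multiply the averaged update by at least $R$. All these results concern the weaker criterion \eqref{eq:weak}. We reach the order of \citet{chen} for the stronger criterion and with the ordinary average. In exchange we use the architecture, and we do not claim their linear speedup in the noise of the shared block.

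\paragraph{Client-Wise Guarantees.}
\citet{mishchenko} seek shared parameters that are stationary for all clients, which is the goal closest to ours. They assume that a common optimum exists and that the reduced gradient maps are cocoercive, and their method solves the private subproblems in each round. \citet{collins} treat linear regression with a common representation, and \citet{labbi} treat linear stochastic approximation. A recent non-convex analysis of the local objectives reaches only a neighborhood of stationarity \citep{khazaei}.

\paragraph{Conservation Laws.}
Gradient flow conserves differences of squared layer norms in homogeneous networks \citep{du}, as a consequence of symmetry \citep{kunin}. For centralized two-layer linear networks, \citet{min} use the matrix form of this law to bound singular values from below. \citet{xu} and \citet{zhang} control its discretization error. We borrow these ideas. It is also known that averaging shortens heterogeneous updates \citep{nagura}. What is new here, to our knowledge, is the use of the conserved quantity to bound the total drift, and the client-wise rates that follow.

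\section{Method}

\subsection{Problem Formulation}

There are $m$ clients, and $\avg$ denotes $\frac1m\sum_{i=1}^m$. Client $i$ holds $x_i=(\varphi_i,\bv_i,\phi_i)$, consisting of hypernetwork weights, an embedding and a classifier. Its loss is $\cL_i(x)=\ell_i(h(\bv;\varphi),\phi)$, where $\theta=h(\bv;\varphi)\in\RR^p$ is the generated feature extractor. We split the embedding as $\bv=(\ba,\bb)$, where $\bb$ may be empty. A \emph{state} is a tuple $(x_1,\dots,x_m)$ with a common $\varphi$. The usual stationarity measure of a state is
\begin{equation}\label{eq:weak}
\cG=\|\avg\nabla_\varphi\cL_i\|^2+\avg\|\nabla_{\bv,\phi}\cL_i\|^2 .
\end{equation}
The client-wise measure is larger by the gradient dissimilarity:
\begin{equation}\label{eq:strong}
\avg\|\nabla\cL_i\|^2=\cG+\avg\Big\|\nabla_\varphi\cL_i-\frac1m\sum_j\nabla_\varphi\cL_j\Big\|^2 .
\end{equation}

\subsection{The HyperFL Iteration}

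We study the iteration analyzed in the appendix of \citet{guo}. It runs for $T=RE$ steps from a state with hypernetwork $\varphi^0$.

\paragraph{Local Training.} Step $t$ consists of two half-steps,
\[
y_i^t=x_i^t-\eta\,(0,0,g_{i,\phi}^t),\qquad
z_i^{t+1}=y_i^t-\eta\,(g_{i,\varphi}^t,g_{i,\bv}^t,0).
\]
The stochastic gradients are evaluated at the \emph{query points} $x_i^t$ and $y_i^t$ respectively, each with a fresh minibatch. Different step sizes for the three blocks, in fixed ratios, reduce to this case by rescaling the blocks.

\paragraph{Global Aggregation.} If $E$ does not divide $t+1$, then $x_i^{t+1}=z_i^{t+1}$. Otherwise $x_i^{t+1}$ is $z_i^{t+1}$ with its $\varphi$-block replaced by the client average.

\medskip
The quantity bounded in Theorem~1 of \citet{guo} is the expectation of
\[
\cA_T=\frac1{mT}\sum_{i=1}^m\sum_{t=0}^{T-1}\|d_i^t\|^2,\qquad
d_i^t=\big(\nabla_{\varphi,\bv}\cL_i(y_i^t),\ \nabla_\phi\cL_i(x_i^t)\big).
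\]

\section{Analysis and Insights}

\subsection{The Original Bound}\label{sec:original}

For smoothness constant $L$, gradient bound $G$ and initial gap $D$, \citet{guo} state that $\EE\cA_T\le2\sqrt{LMG^2D/(2T)}$. Their constant $M$ satisfies $M\eta_{\min}^2\ge(E-1)\eta_h/L$, where the hypernetwork step size obeys $\eta_h\ge2\eta_{\min}$. Their proof sets $\eta_{\min}=\sqrt{2D/(LMG^2T)}$. The bound then equals $\eta_{\min}LMG^2\ge2(E-1)G^2$, so it does not decay when $E\ge2$.

No other proof can give decay under those assumptions. Take $h=\varphi\in\RR$, $\varphi^0=0$, exact gradients, and two clients with losses $1\pm\sin\varphi$. Their local paths are mirror images, so each aggregation returns to $0$. If $\eta E\le1$, then $\cA_T\ge\cos^21$ for every $T$. The iterates in this example are bounded, so boundedness alone does not help.

\subsection{Convergence Analysis}

Fix a closed set $\cX$ that contains all $x_i^0$. Let $\cI$ be the event that all query points lie in $\cX$.

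\begin{assumption}\label{as:smooth}
Each $\nabla\cL_i$ is $L$-Lipschitz, and $\cL_i(x_i^0)-\inf\cL_i\le D$ with $D>0$.
\end{assumption}

\begin{assumption}\label{as:noise}
At query points in $\cX$, the stochastic gradient of each half-step is conditionally unbiased, with conditional variance at most $\sigma^2/2$.
\end{assumption}

\begin{assumption}\label{as:sym}
There are $\kappa,B\ge0$ such that, for all $i$ and all $x\in\cX$,
\[
\|\ba\|\le B\qquad\text{and}\qquad
\langle\varphi,\nabla_\varphi\cL_i(x)\rangle=\kappa\langle\ba,\nabla_\ba\cL_i(x)\rangle .
\]
\end{assumption}

Assumption~\ref{as:smooth} is smoothness in the usual two-sided sense, of which \citet{guo} display the upper half. It is mild when $\cX$ is compact. A nonnegative loss with locally Lipschitz gradient satisfies it after multiplication by a smooth cutoff equal to $1$ near $\cX$, and this changes neither $\cI$ nor the run on $\cI$.

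The identity in Assumption~\ref{as:sym} holds for all data and all differentiable target networks whenever
\[
h\big((c^{-\kappa}\ba,\bb);c\varphi\big)=h\big((\ba,\bb);\varphi\big)\qquad\text{for all }c>0,
\]
as one sees by differentiating at $c=1$. This covers bias-free multilayer hypernetworks with differentiable, positively homogeneous activations. Examples are $W\ba$ with $\kappa=1$ and $W_2\,\mathrm{ReLU}(W_1\ba)^2$ with $\kappa=3/2$. Moreover, \emph{any} smooth hypernetwork $h_0$ acquires the symmetry from one private scalar gain $a$, through $h=h_0(\bb;a\varphi)$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:smooth}--\ref{as:sym} hold, and put $H=\|\varphi^0\|^2+\kappa(\kappa+1)B^2$. For every $E\ge2$ and $0<\eta\le1/(16L)$,
\begin{equation}\label{eq:main}
\EE[\mathbf 1_\cI\,\cA_T]\le\frac{11D}{\eta T}
+11\Big(12L+\frac1{\eta E}\Big)\Big(\frac H{\eta T}+\eta\sigma^2\Big).
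\end{equation}
Let $\Delta=D+LH$ and $\eta=\min\{1/(16L),\sqrt{\Delta/(L\sigma^2T)}\}$. Then, with absolute constants,
\begin{align}
\EE[\mathbf 1_\cI\,\cA_T]&=O\Big(\frac{L\Delta}T+\sigma\sqrt{\frac{L\Delta}T}+\frac{\sigma^2}E\Big),\label{eq:tuned}\\
\EE\Big[\mathbf 1_\cI\,\frac1R\sum_{r=0}^{R-1}\avg\|\nabla\cL_i(x_i^{rE})\|^2\Big]&=O\Big(\frac{L\Delta}R+\frac{\sigma^2}E\Big).\label{eq:aggregated}
\end{align}
\end{theorem}

The generalization analysis of \citet[Assumption~5]{guo} supposes that all parameters lie in a fixed ball. If the iterates do, then $\PP(\cI)=1$, and \eqref{eq:tuned} gives their claimed rate for every $E$ from $\sqrt T$ to $T$. By \eqref{eq:strong} and \eqref{eq:aggregated}, the gradient dissimilarity itself decays. With exact gradients, a constant step size and $E\ge2$, every client's gradient tends to zero along any run that stays in $\cX$.

Theorem~\ref{thm:main} does not bound $\PP(\cI)$ from below. Indeed, if a compact $\cX$ contains no client-wise stationary state, it shows that the noiseless run must leave $\cX$. We return to this point in Section~\ref{sec:linear}, after showing that the rate is exact.

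\begin{theorem}\label{thm:lower}
There are absolute constants $L,D,c>0$ with the following property. For all $E\ge2$, $R\ge1$, $\sigma\in[0,1]$ and $0<\eta\le1/(16L)$, some two-client instance satisfies Assumptions \ref{as:smooth}--\ref{as:sym} with $H\le1$ and $\PP(\cI)=1$, and
\[
\EE\cA_T\ge c\min\Big\{1,\ \frac1{\eta T}+\frac1{\eta^2ET}+\eta\sigma^2+\frac{\sigma^2}E\Big\}.
\]
For $E=1$ there is such an instance with exact gradients and $\cA_T=1$ for all $T$.
\end{theorem}

These are the four terms of \eqref{eq:main}. Hence no admissible step size improves the worst-case dependence of \eqref{eq:tuned} on $T$, $E$ and $\sigma$.

\subsection{Convergence without a Boundedness Condition}\label{sec:linear}

We now consider hypernetworks with a linear branch. With $\varphi=(W,\psi)$ and $W\in\RR^{p\times k}$, let
\[
h=W\ba+\tilde h(\bb;\psi),\qquad \cL_i=\ell_i(h,\phi)+\Omega_1(\psi)+\Omega_2(\bb).
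\]
The network $\tilde h$ is arbitrary and may have biases. The penalties $\Omega_1,\Omega_2$ may vanish on any prescribed ball. Omitting $\tilde h$ and the penalties gives the linear hypernetwork. All blocks are trained with the same step size. The next two assumptions replace Assumptions \ref{as:smooth}--\ref{as:sym}.

\begin{assumption}\label{as:data}
Each $\ell_i$ is the mean of finitely many sample losses, and stochastic gradients are gradients of uniformly drawn minibatch losses, penalties included. The sample losses, $\tilde h$, $\Omega_1$ and $\Omega_2$ have locally Lipschitz derivatives. The functions $\ell_i,\Omega_1,\Omega_2$ have bounded sublevel sets.
\end{assumption}

\begin{assumption}\label{as:init}
At initialization, $Q=\avg\ba_i\ba_i^\top-W^\top W$ has at least $m$ positive eigenvalues or at least $p$ negative eigenvalues.
\end{assumption}

A nonnegative loss with weight decay on $(\theta,\phi)$ has bounded sublevel sets. Assumption~\ref{as:init} holds if $W^0=0$ and the $\ba_i^0$ are linearly independent, or if all $\ba_i^0=0$ and $W^0$ has rank $p$. It can thus be met exactly when $k\ge\min\{m,p\}$.

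\begin{theorem}\label{thm:linear}
Under Assumptions \ref{as:data} and \ref{as:init}, there are a ball $\cX$ and constants $c\in(0,1]$ and $C$, depending on the losses and the initialization but not on $\eta,E,T$, such that the following holds. If $E\ge1$, $\eta E\le c$ and $\eta^2T\le c$, then on an event $\mathcal J$ of probability at least $1-e^{-R}-e^{-c/\eta}$, all iterates lie in $\cX$ and
\begin{equation}\label{eq:linear}
\cA_T\le\frac C{\eta T},\qquad
\frac1R\sum_{r=0}^{R-1}\avg\|\nabla\ell_i(\theta_i^{rE},\phi_i^{rE})\|^2\le\frac C{\eta T}.
\end{equation}
With exact gradients, this holds surely and without the condition $\eta^2T\le c$.
\end{theorem}

Taking $\eta=\sqrt{c/T}$ gives the rate $O(1/\sqrt T)$ for every $E\le\sqrt{cT}$, with failure probability at most $2e^{-\sqrt{cT}}$. In particular, $O(\sqrt T)$ rounds suffice.

The second bound in \eqref{eq:linear} says that the generated networks themselves become stationary. For this conclusion the width is sharp. Suppose that $h=W\ba$ and $k<\min\{m,p\}$. Take $\ell_i=\frac12\|\theta-\theta_i^*\|^2+\frac12\|\phi\|^2$, where $\Theta^*=[\theta_1^*,\dots,\theta_m^*]$ has rank above $k$. At every state the $\theta_i$ span at most $k$ dimensions, so $\sum_i\|\nabla\ell_i\|^2$ is at least the square of the $(k+1)$-th singular value of $\Theta^*$.

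The rate improves under a Polyak--\L ojasiewicz condition on the target losses.

\begin{assumption}\label{as:pl}
For some $\mu>0$ and all $i$, $\|\nabla\ell_i\|^2\ge2\mu(\ell_i-\min\ell_i)$.
\end{assumption}

\begin{corollary}\label{cor:pl}
In Theorem~\ref{thm:linear}, let $h=W\ba$ and add Assumption~\ref{as:pl}. There are $c_1,C_1>0$, independent of $\eta,E,T$, with
\[
\EE\big[\mathbf 1_{\mathcal J}\avg(\cL_i(x_i^T)-\min\ell_i)\big]\le C_1(e^{-c_1\eta T}+\eta).
\]
\end{corollary}

For large $T$, the choice $\eta=\log T/(c_1T)$ brings the clients within $O(\log T/T)$ of their individual optima in $O(\log T)$ rounds.

\subsection{Nonsmooth Networks}

Our theorems, like the original one, need smoothness and so exclude ReLU kinks. For such networks we prove a weaker statement, in which local training follows the flow of the Clarke subdifferential $\partial\cL_i$.

\begin{proposition}\label{prop:relu}
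Let each $\cL_i$ be locally Lipschitz and definable in an o-minimal structure, with initial gap at most $D$. Suppose that $\cL_i(e^{s\Lambda}x)=\cL_i(x)$ for all $i$, $x$ and $s\in\RR$, where $\Lambda$ is diagonal with entries at least $1$ on the $\varphi$-block. In each round, let client $i$ follow an absolutely continuous solution of $\dot x\in-\partial\cL_i(x)$ for time $\tau$. Suppose that the run stays in $\{\|x\|\le B\}$, on which the losses are $G$-Lipschitz. Then
\[
\frac1{\tau R}\int_0^{\tau R}\avg\operatorname{dist}\big(0,\partial\cL_i(x_i(s))\big)^2\,ds
\le\frac{D+GB\sqrt{2\|\Lambda\|_{\rm op}R}}{\tau R}.
\]
\end{proposition}

This covers a one-hidden-layer ReLU hypernetwork that generates a LeakyReLU network with max pooling, a linear classifier and cross-entropy loss, all biases included. To see the symmetry, scale the hidden layer of the hypernetwork by $c=e^s$. For the head that generates the weights of target layer $j$, scale its matrix by $c$ and its bias by $c^2$. For the head that generates the bias of that layer, use $c^{2j-1}$ and $c^{2j}$. The output of layer $j$ is then multiplied by $c^{2j}$, and the private classifier weights absorb the last such factor.

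\section{Conclusion}

Client-wise convergence of HyperFL fails for general smooth losses, but it holds on bounded runs of scale-symmetric hypernetworks, and we determined its worst-case rate. A linear branch of width $\min\{m,p\}$ makes boundedness provable for coercive losses. We leave open boundedness without such a branch, and rates for discrete steps across ReLU kinks. Our results concern optimization only and make no claim about privacy.

\appendix
\section{Proofs of Theoretical Results}

Throughout, $g_i^t=d_i^t+e_i^t$ collects the stochastic gradients of both half-steps, and $e_i^t$ is the noise.

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
We analyze a stopped run. At the first half-step at which some client's query point is outside $\cX$, cancel that half-step and all later ones for all clients, and cancel all later aggregations. The cancelled blocks of $g_i^t,d_i^t,e_i^t$ are set to zero. A round is \emph{complete} if none of its half-steps is cancelled, so aggregation occurs exactly after the complete rounds. Cancellation is decided before sampling. Hence the half-step noises remain martingale differences, and $\EE\|e_i^t\|^2\le\sigma^2$. On $\cI$ the stopped run is the original run.

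For a complete round $r$, let $z_{i,r}$ be the point of client $i$ just before aggregation, and let $\delta_{i,r}$ be the change that aggregation makes to its $\varphi$-block. With $\sum'_r$ running over the complete rounds, define
\[
S=\EE\sum_t\avg\|d_i^t\|^2,\quad
V=\EE\sideset{}{'}\sum_r\avg\|\delta_{i,r}\|^2,\quad
P^2=\EE\sideset{}{'}\sum_r\avg\|\nabla_\varphi\cL_i(z_{i,r})\|^2 .
\]
These are finite, since gradients grow at most linearly. Also $\EE[\mathbf 1_\cI\cA_T]\le S/T$. Put
\[
H'=H+\eta^2T\sigma^2,\qquad n=\min\{E,\lfloor1/(8L\eta)\rfloor\},\qquad\gamma=n\eta .
\]
Then $n\ge2$ and $L\gamma\le1/8$. Since $\lfloor s\rfloor\ge2s/3$ for $s\ge2$, we have $n=E$ or $\gamma\ge1/(12L)$.

\emph{Step 1: total drift.} Consider $\Phi=\avg(\|\varphi_i\|^2-\kappa\|\ba_i\|^2)$. A classifier half-step leaves it unchanged. A hypernetwork half-step changes the term of one client by
\[
-2\eta\big(\langle\varphi,g_\varphi\rangle-\kappa\langle\ba,g_\ba\rangle\big)+\eta^2\big(\|g_\varphi\|^2-\kappa\|g_\ba\|^2\big).
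\]
The first bracket has conditional mean zero by Assumptions \ref{as:noise} and \ref{as:sym}. Aggregation lowers $\Phi$ by exactly $\avg\|\delta_{i,r}\|^2$. Initially $\Phi\le\|\varphi^0\|^2$, and finally $\Phi\ge-\kappa\avg\|\ba_i^T\|^2$. Telescoping gives
\[
V\le\|\varphi^0\|^2+\eta^2\,\EE\sum_t\avg\|g_{i,\varphi}^t\|^2
+\EE\avg\,\kappa\Big(\|\ba_i^T\|^2-\eta^2\sum_t\|g_{i,\ba}^t\|^2\Big).
\]
The last executed update of $\ba_i$ has the form $\ba_i^T=\ba-\eta g$ with $\|\ba\|\le B$. If there is none, take $\ba=\ba_i^0$ and $g=0$. In both cases
\[
\kappa(\|\ba_i^T\|^2-\eta^2\|g\|^2)\le\kappa B^2+2\kappa B\eta\|g\|\le\kappa(\kappa+1)B^2+\eta^2\|g\|^2 .
\]
Therefore
\begin{equation}\label{eq:drift}
V\le H+\eta^2\,\EE\sum_t\avg\|g_i^t\|^2\le H'+\eta^2S .
\end{equation}

\emph{Step 2: descent.} By smoothness, a half-step with mean direction $d$ and noise $e$ changes $\cL_i$, in conditional expectation, by at most $-\eta(1-L\eta/2)\|d\|^2+\frac12L\eta^2\EE\|e\|^2$. Aggregation raises $\cL_i$ by at most $\langle\nabla_\varphi\cL_i(z_{i,r}),\delta_{i,r}\rangle+\frac L2\|\delta_{i,r}\|^2$. We sum these bounds and use the Cauchy--Schwarz inequality and $L\eta\le1/16$:
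\begin{equation}\label{eq:descent}
\tfrac{31}{32}\eta S\le D+\tfrac12L\eta^2T\sigma^2+P\sqrt V+\tfrac L2V .
\end{equation}

\emph{Step 3: gradients at the end of a round.} Fix a client and a round. Let $\mathcal W$ be the last $n$ steps of the round, and let $A=\sum_{t\in\mathcal W}\|d_i^t\|^2$. For $t\in\mathcal W$, let $N^t$ be the sum of the noises from the second half of step $t$ to the end of the round. Then $\EE\|N^t\|^2\le n\sigma^2$. If the round is complete,
\[
\|\nabla_\varphi\cL_i(z_{i,r})\|\le\|d_i^t\|+L\|z_{i,r}-y_i^t\|\le\|d_i^t\|+L\eta\sqrt{nA}+L\eta\|N^t\| .
\]
Averaging over $t\in\mathcal W$ bounds the left side by $(1+L\gamma)\sqrt{A/n}+\frac{L\eta}n\sum_{t\in\mathcal W}\|N^t\|$. Minkowski's inequality, over rounds, clients and the randomness, now gives
\[
P\le\tfrac98\sqrt{S/n}+L\eta\sigma\sqrt{nR}.
\]
Using $(a+b)^2\le\frac{10}9a^2+10b^2$, $L\gamma\le1/8$ and $nR\le T$, we obtain
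\begin{equation}\label{eq:window}
\tfrac\gamma3P^2\le\tfrac{15}{32}\eta S+\tfrac5{12}L\eta^2T\sigma^2 .
\end{equation}

\emph{Step 4: combination.} Young's inequality gives $P\sqrt V\le\frac\gamma3P^2+\frac3{4\gamma}V$. By \eqref{eq:drift} and $n\ge2$,
\[
\Big(\frac3{4\gamma}+\frac L2\Big)V\le\frac{13}{16\gamma}(H'+\eta^2S)\le\frac{13H'}{16\gamma}+\frac{13}{32}\eta S .
\]
Insert this and \eqref{eq:window} into \eqref{eq:descent}. Since $L\eta^2T\sigma^2\le H'/(8\gamma)$, we get $\frac3{32}\eta S\le D+H'/\gamma$, and so
\begin{equation}\label{eq:S}
\eta S\le11(D+H'/\gamma).
\end{equation}
As $1/\gamma\le12L+1/(\eta E)$, this proves \eqref{eq:main}. For the tuned step size, $H'\le2\Delta/L$ and $\eta^{-2}\le256L^2+L\sigma^2T/\Delta$. Substituting these bounds proves \eqref{eq:tuned}, with $S/T$ on the left.

\emph{Step 5: aggregated models.} Suppose that a complete round starts at $x$. For each $t$ among its first $n$ steps, $\|\nabla\cL_i(x)\|\le\|d_i^t\|+L\|x_i^t-x\|+L\|y_i^t-x\|$. The argument of Step~3, applied to this window, bounds the left side of \eqref{eq:aggregated} by
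\[
\frac1R\Big(\tfrac54\sqrt{S/n}+2L\eta\sigma\sqrt{nR}\Big)^2\le\frac{4S}{nR}+L\eta\sigma^2 .
\]
If $n=E$, then $S/(nR)=S/T$, which Step~4 bounds. Otherwise $\gamma\ge1/(12L)$, and \eqref{eq:S} gives $S/(nR)=\eta S/(\gamma R)=O(L\Delta/R)$. Finally,
$L\eta\sigma^2\le\sigma\sqrt{L\Delta/T}\le\frac12(L\Delta/R+\sigma^2/E)$. This proves \eqref{eq:aggregated}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
It suffices to give one instance for each of the four terms, truncated at $1$. In all instances the losses do not depend on $\bv$, we restrict $\cX$ to $\bv=0$, and $B=0$. We take $L\ge1$. Quadratic examples and noise in unused coordinates are standard devices \citep{drori}, and the growth of scale-invariant weights under orthogonal steps is known from \citet{arora}.

\emph{The terms $1/(\eta T)$ and $\eta\sigma^2$.} Let $\varphi^0=0$, $\cL_i=\frac\beta2\phi^2$ and $\phi_i^0=\beta^{-1/2}$. With $\beta=\min\{1,1/(2\eta T)\}$ and no noise, $\phi_i^t\ge\phi_i^0/2$, so $\cA_T\ge\beta/4$. With $\beta=1$ and noise $\pm\sigma/2$,
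\[
\EE(\phi_i^{t+1})^2=(1-\eta)^2\,\EE(\phi_i^t)^2+\eta^2\sigma^2/4 .
\]
Induction gives $\EE(\phi_i^t)^2\ge\eta\sigma^2/8$.

\emph{A heterogeneous instance.} Let $\varphi=(s,u)\in\RR\times\RR^{2T+1}$ and $\rho=\|u\|$. Start at $s=0$, with $u$ the first basis vector. On $\cX=\{|s|\le1,\ \frac12\le\rho\le2\}$ let $h=s/\rho$ and $\cL_i=(-1)^i\zeta h$, where $0\le\zeta\le1$. Extend the losses by multiplying by a fixed smooth cutoff in $(s,\rho^2)$, compactly supported in $\rho>0$. Their values and Hessians are then bounded independently of the dimension. Since $h$ is invariant under scaling of $\varphi$, Assumption~\ref{as:sym} holds with $H=1$.

Without noise, a step increases $|s|$ by $\eta\zeta/\rho$ and multiplies $u$ by $1-\eta\zeta|s|/\rho^3$. The two clients have opposite $s$ and equal $\rho$, so aggregation resets $s$ to $0$. Put $q=(\eta\zeta E)^2$. As long as $\rho\ge1/2$, we have $|s|\le2\sqrt q$, and each multiplier lies in $[1-16q/E,1]$. The product $\pi$ of the multipliers in one round is thus at least $1-16q$, provided $q\le1/32$. On $\cX$ we have $\|d_i^t\|^2\ge\zeta^2/4$. It remains to find how large $\zeta$ can be while the run stays in $\cX$.

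For $E=1$ and $\zeta=1$, the initial state is a fixed point and $\cA_T=1$.

\emph{The term $1/(\eta^2ET)$.} Take no noise and $\zeta^2=\min\{1,1/(32\eta^2ET)\}$. Then $qR\le1/32$. By induction, $1\ge\rho\ge1-16qR\ge1/2$ throughout the run.

\emph{The term $\sigma^2/E$.} We may assume $\eta E\le1$, since otherwise $\sigma^2/E\le\eta\sigma^2$. Put $\nu=\eta^2E\sigma^2/4\le1/4$ and $\zeta^2=\sigma^2/(1024E)$. Then $q=\nu/256$ and $\pi^2\ge1-\nu/8$.

When $\rho^2\le2$, client $i$ receives noise $\pm\sigma/2$, with a fair sign, in the first coordinate of parity $i$ beyond the support of $u$. Otherwise it receives no noise. The dimension suffices, since the largest index in use grows by at most $2$ per step. Within a round, the noise directions of both clients are mutually orthogonal and orthogonal to the starting $u$. Hence the clients still have opposite $s$ and equal $\rho$, and the bounds on $|s|$ and $\pi$ remain valid.

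A step raises $\rho^2$ by at most $\nu/E$, and only if $\rho^2\le2$. Aggregation does not raise it. So $\rho^2\le9/4$ always. Suppose that a round starts with $\rho_0\ge1$. Then $\rho\ge1-16q\ge1/2$ during the round. If $\rho_0^2>3/2$, the next round starts with $\rho^2\ge\pi^2\rho_0^2\ge1$. If $\rho_0^2\le3/2$, noise is added in every step, and each client accumulates a noise component of squared norm at least $\pi^2\nu$. These two components are orthogonal, so the next round starts with
\[
\rho^2\ge\pi^2(\rho_0^2+\nu/2)\ge(1-\nu/8)(1+\nu/2)\ge1 .
\]
By induction the run stays in $\cX$ surely, and $\cA_T\ge\sigma^2/(4096E)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}

\begin{proof}
Subtract constants so that $\ell_i,\Omega_1,\Omega_2$ have minimum $0$. In this proof $\gamma=\eta E$. For a state, let $F=\avg\cL_i$ and $\alpha=\avg\|\nabla\cL_i\|^2$. A subscript $r$ refers to the state at time $rE$ or to the round that starts there. Choose $\lambda>0$ such that $Q_0$ has $m$ eigenvalues at least $\lambda$, or $p$ eigenvalues at most $-\lambda$. Define the set of states
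\[
\cK=\{F\le F_0+1,\ \|Q-Q_0\|_{\rm op}\le\lambda/2\}.
\]

\emph{Step 1: $\cK$ is compact.} It is closed. On $\cK$, Assumption~\ref{as:data} bounds $\theta_i,\phi_i,\psi,\bb_i$, so $\|W\ba_i\|\le b$ for some constant $b$. The identity
\[
(WW^\top)^2=\avg(W\ba_i)(W\ba_i)^\top-WQW^\top
\]
gives $\|W\|_{\rm op}^4\le b^2+\|Q\|_{\rm op}\|W\|_{\rm op}^2$. So $W$ is bounded, and hence so is $\avg\ba_i\ba_i^\top=Q+W^\top W$.

\emph{Step 2: gradients cannot cancel on $\cK$.} Let $u_i=\nabla_\theta\ell_i$, $U=[u_1,\dots,u_m]$ and $A=[\ba_1,\dots,\ba_m]$. Then $\avg\nabla_W\cL_i=UA^\top/m$ and $\nabla_\ba\cL_i=W^\top u_i$. In the first case of Assumption~\ref{as:init}, $AA^\top/m\succeq Q$ and Weyl's inequality give $A^\top A\succeq\frac{m\lambda}2I_m$. In the second case, $W^\top W\succeq-Q$ gives $WW^\top\succeq\frac\lambda2I_p$. In both cases $\cG\ge\frac\lambda2\avg\|u_i\|^2$.

Let $J$ bound $\|\partial_\varphi h\|_{\rm op}$ on $\cK$. The term $\nabla\Omega_1(\psi)$ is common to all clients, so the dissimilarity in \eqref{eq:strong} is at most $J^2\avg\|u_i\|^2$. With $K=1+2J^2/\lambda$, it follows that on $\cK$
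\begin{equation}\label{eq:growth}
\alpha\le K\cG,\qquad\avg\|\nabla\ell_i\|^2\le(1+2/\lambda)\alpha .
\end{equation}

\emph{Step 3: one round.} Let $\cX$ be a closed ball containing every point within distance $2$ of a client's parameters in a state of $\cK$. Multiply every sample loss, viewed as a function of $x$ with penalties included, by one compactly supported smooth cutoff that takes values in $[0,1]$ and equals $1$ near $\cX$. The modified client losses are nonnegative and have $L$-Lipschitz gradients for some $L$. All half-step noises have norm at most some $\bar\sigma$. We analyze the modified run. It coincides with the original run if it stays in $\cX$. Assume $\gamma\le1/(32LK)$.

In round $r$, let $M_i$ be the largest distance of client $i$ from its starting point before aggregation. Let $N_{i,r}$ be the largest norm of a partial sum of its half-step noises. Below, $\nabla\cL_i$ is evaluated at the starting point. We have $\|d_i^t-\nabla\cL_i\|\le2LM_i$, so $M_i\le\gamma\|\nabla\cL_i\|+2\gamma LM_i+\eta N_{i,r}$. Hence
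\begin{equation}\label{eq:M}
\avg M_i^2\le8\gamma^2\alpha_r+8\eta^2\avg N_{i,r}^2 .
\end{equation}
Let $\omega_i=(\frac1m\sum_j\nabla_\varphi\cL_j,\ \nabla_{\bv,\phi}\cL_i)$, so that $\avg\|\omega_i\|^2=\avg\langle\omega_i,\nabla\cL_i\rangle=\cG_r$. Let $s_i$ be the displacement of client $i$ before aggregation. Smoothness and Jensen's inequality give
\[
F_{r+1}\le F_r+\avg\langle\omega_i,s_i\rangle+\tfrac L2\avg M_i^2 .
\]
The vector $s_i$ differs from $-\gamma\nabla\cL_i-\eta\sum_te_i^t$ by at most $2\gamma LM_i$, and $2\gamma LM_i\|\omega_i\|\le\frac\gamma2\|\omega_i\|^2+\frac L2M_i^2$. With $\xi_r=-\eta\avg\langle\omega_i,\sum_te_i^t\rangle$, this yields $F_{r+1}\le F_r-\frac\gamma2\cG_r+\xi_r+L\avg M_i^2$. If state $r$ lies in $\cK$, then \eqref{eq:growth} and \eqref{eq:M} give
\begin{equation}\label{eq:round}
F_{r+1}\le F_r-\frac\gamma{4K}\alpha_r+\xi_r+8L\eta^2\avg N_{i,r}^2 .
\end{equation}

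\emph{Step 4: the noise.} Let $\mathcal J$ be the event that
\begin{equation}\label{eq:event}
\sum_{r<j}\xi_r\le\frac12+\frac\gamma{8K}\sum_{r<j}\alpha_r\ \text{ for all }j\le R,
\qquad\sum_{r<R}\avg N_{i,r}^2\le24T\bar\sigma^2 .
\end{equation}
If $\bar\sigma=0$, it holds surely. Otherwise, $\xi_r$ is a sum of $2E$ martingale differences, each at most $\eta\bar\sigma\sqrt{\alpha_r}$ in absolute value. Hoeffding's lemma gives $\EE_re^{\beta\xi_r}\le\exp(\beta^2\eta\gamma\bar\sigma^2\alpha_r)$, where $\EE_r$ conditions on the history before round $r$. For $\beta=1/(8K\eta\bar\sigma^2)$, the process $\exp\big(\beta\sum_{r<j}(\xi_r-\frac\gamma{8K}\alpha_r)\big)$ is therefore a supermartingale. By Ville's maximal inequality, the first condition fails with probability at most $\exp(-1/(16K\eta\bar\sigma^2))$.

For the second condition we use \citet[Theorem~3.5]{pinelis}: a Hilbert-space martingale that starts at $0$ and has $n$ increments of norm at most $\bar\sigma$ reaches norm $s$ with probability at most $2\exp(-s^2/(2n\bar\sigma^2))$. Thus $Y_{i,r}=N_{i,r}^2/(8E\bar\sigma^2)$ exceeds $y$ with conditional probability at most $2e^{-2y}$, which gives $\EE_re^{Y_{i,r}}\le3$. By convexity, $\EE_re^{\avg Y_{i,r}}\le3$. Markov's inequality shows that the second condition fails with probability at most $3^Re^{-3R}\le e^{-R}$.

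\emph{Step 5: the run stays in $\cK$.} Choose $c\le1$ so small that $16Kc\bar\sigma^2\le1$ and that the hypotheses $\gamma\le c$ and $\eta^2T\le c$ imply $\gamma\le1/(32LK)$ and
\begin{equation}\label{eq:small}
192L\eta^2T\bar\sigma^2\le\tfrac12,\qquad
152K(F_0+1)\gamma+396\eta^2T\bar\sigma^2\le\min\{1/m,\lambda/2\}.
\end{equation}
When $\bar\sigma=0$, only $\gamma\le c$ is needed. Work on $\mathcal J$, and suppose that states $0,\dots,j-1$ lie in $\cK$. Summing \eqref{eq:round} and using \eqref{eq:event} and \eqref{eq:small}, we get
\begin{equation}\label{eq:sum}
F_j+\frac\gamma{8K}\sum_{r<j}\alpha_r\le F_0+1 .
\end{equation}
In each round, $\|g_i^t\|\le\|\nabla\cL_i\|+2LM_i+2\bar\sigma$, so $\eta^2\sum_t\|g_i^t\|^2\le3\gamma^2\|\nabla\cL_i\|^2+M_i^2+12\eta^2E\bar\sigma^2$. Together with \eqref{eq:M} and \eqref{eq:event}--\eqref{eq:sum}, this gives
\[
Z:=\sum_{r<j}\avg\Big(M_i^2+\eta^2\sum_{t\text{ in round }r}\|g_i^t\|^2\Big)
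\le19\gamma^2\sum_{r<j}\alpha_r+396\eta^2T\bar\sigma^2\le\min\{1/m,\lambda/2\}.
\]
In particular every $M_i\le1$. So all iterates up to state $j$ lie in $\cX$, where the cutoff is inactive.

A minibatch gradient in $\cX$ has the form $g_W=\hat u\ba^\top$, $g_\ba=W^\top\hat u$. Thus $W^\top g_W=g_\ba\ba^\top$, and a step changes $\ba\ba^\top-W^\top W$ by exactly $\eta^2(g_\ba g_\ba^\top-g_W^\top g_W)$. Aggregation changes the client mean of this matrix by $\avg(W_i-\bar W)^\top(W_i-\bar W)$, where $\bar W=\avg W_i$. That change has norm at most $\avg M_i^2$. Hence $\|Q_j-Q_0\|_{\rm op}\le Z\le\lambda/2$. With \eqref{eq:sum}, this shows that state $j$ lies in $\cK$, and the induction is complete.

\emph{Step 6: the rates.} Taking $j=R$ in \eqref{eq:sum} gives $\frac1R\sum_r\alpha_r\le8K(F_0+1)/(\eta T)$. The second bound in \eqref{eq:linear} now follows from \eqref{eq:growth}. For the first, we combine $\|d_i^t\|^2\le2\|\nabla\cL_i\|^2+8L^2M_i^2$ with \eqref{eq:M} and \eqref{eq:event}:
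\[
\cA_T\le\frac3R\sum_r\alpha_r+1536L^2\eta^2E\bar\sigma^2 .
\]
The last term vanishes with exact gradients. Otherwise $\eta^2E=\gamma\cdot\eta^2T/(\eta T)\le c^2/(\eta T)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:pl}}

\begin{proof}
We keep the notation and the modified run of the preceding proof. On $\cK$, Assumption~\ref{as:pl} and \eqref{eq:growth} give $\alpha/(4K)\ge c_1F$, where $c_1=\min\{1,\mu/(2K(1+2/\lambda))\}$. Doob's inequality gives $\EE_rN_{i,r}^2\le8E\bar\sigma^2$. Let $I_r$ be the indicator that states $0,\dots,r$ lie in $\cK$. Since $F\ge0$ and $I_{r+1}\le I_r$, inequality \eqref{eq:round} yields
\[
\EE[I_{r+1}F_{r+1}]\le(1-c_1\gamma)\,\EE[I_rF_r]+64L\eta\gamma\bar\sigma^2 .
\]
Thus $\EE[I_RF_R]\le e^{-c_1\eta T}F_0+64L\eta\bar\sigma^2/c_1$. On $\mathcal J$ we have $I_R=1$, and the two runs coincide.
\end{proof}

\subsection{Proof of Proposition \ref{prop:relu}}

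\begin{proof}
At points of differentiability, the symmetry gives $\langle\Lambda x,\nabla\cL_i(x)\rangle=0$. Taking limits and convex hulls gives $\langle\Lambda x,g\rangle=0$ for all $g\in\partial\cL_i(x)$. So local training conserves $\avg\langle x_i,\Lambda x_i\rangle$. Aggregation $r$ lowers this quantity by at least $V_r$, the variance of the uploaded $\varphi_i$. Since its absolute value is at most $\|\Lambda\|_{\rm op}B^2$, we have $\sum_rV_r\le2\|\Lambda\|_{\rm op}B^2$. All aggregations together therefore raise the mean loss by at most
\[
G\sum_r\sqrt{V_r}\le GB\sqrt{2\|\Lambda\|_{\rm op}R}.
\]
By \citet[Lemma~5.2 and Theorem~5.8]{davis}, a locally Lipschitz definable function $f$ decreases along a solution of $\dot x\in-\partial f(x)$ by exactly the integral of $\operatorname{dist}(0,\partial f(x))^2$. Summing over rounds and averaging over clients proves the claim.
\end{proof}

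\end{document}
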